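# VARIFOLD PROTO-DIFFERENTIABILITY OF SUBGRADIENT MAPPINGS FOR AMENABLE FUNCTIONS WITH A DEFINABLE OUTER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poliquin and Rockafellar computed the proto-derivative of the subgradient mapping of $f=g\circ F$, where $g$ is polyhedral, $F$ is $\mathcal C^2$, and a basic constraint qualification holds. Their theorem and its later extensions assert that the magnified graphs of $\partial f$ converge as sets. We prove that the areas and tangent spaces converge as well, in the sense of varifolds. Equivalently, the difference quotients of the local proximal mapping converge strongly in $W^{1,p}$ for every $p<\infty$. This holds for every closed convex $g$ that is semialgebraic, or definable in an o-minimal structure, and for every $\mathcal C^2$ mapping $F$, provided that multipliers can locally be chosen bounded. No nondegeneracy or constant rank condition is needed. Pointwise convergence of the Jacobians can fail even for the maximum of two $\mathcal C^\infty$ functions.

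**Keywords.** Proto-derivatives, subgradient mappings, amenable functions, proximal mappings, varifolds, o-minimal structures, semismoothness.

2020 *Mathematics Subject Classification.* Primary 49J52, 49J53; Secondary 90C31, 49Q15, 03C64.

## 1. Introduction

Let $\partial f$ be the limiting subgradient mapping of a function $f:\mathbb R^n\to\overline{\mathbb R}$, and let $v\in\partial f(x)$. Following Rockafellar [2], one calls $\partial f$ *proto-differentiable* at $x$ for $v$ when the sets
$$\Gamma_t=\big[\operatorname{gph}\partial f-(x,v)\big]/t$$
converge as $t\searrow0$. The limit $\Gamma_0$ is the graph of the *proto-derivative* $(\partial f)'_{x,v}$.

Set convergence does not control slopes, since finely corrugated curves can converge to a straight line. We study a stronger property. Suppose that near $(x,v)$, after a linear change of coordinates, $\operatorname{gph}\partial f$ is the graph of a Lipschitz mapping of $n$ variables. It then has tangent spaces almost everywhere for the Hausdorff measure $\mathcal H^n$. We call $\partial f$ *varifold proto-differentiable* at $x$ for $v$ if it is proto-differentiable there and
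$$\lim_{t\searrow0}\int_{\Gamma_t}\psi(s,T_s\Gamma_t)\,d\mathcal H^n(s)=\int_{\Gamma_0}\psi(s,T_s\Gamma_0)\,d\mathcal H^n(s)\tag{1.1}$$
for every continuous, compactly supported function $\psi$ of a point and an $n$-dimensional subspace of $\mathbb R^{2n}$. This is the usual convergence of varifolds [3].

The tangent spaces of $\operatorname{gph}\partial f$ encode the Jacobians of the proximal mapping, and they are what generalized Newton methods evaluate [4], [5]. A proto-derivative at $(x,v)$ predicts the solutions of nearby problems. Property (1.1) says that, on average, it also predicts the derivatives of those solutions.

We consider $f=g\circ F$ and $v\in\partial f(x)$ under two assumptions.

**(A)** *The mapping $F:\mathbb R^n\to\mathbb R^m$ is $\mathcal C^2$. The function $g$ is proper, lower semicontinuous, convex, and definable in an o-minimal structure on the real field.*

**(Q)** *There is $\kappa>0$ such that every $(x',v')\in\operatorname{gph}\partial f$ near $(x,v)$ has a multiplier $y\in\partial g(F(x'))$ with $\nabla F(x')^*y=v'$ and $|y|\le\kappa$.*

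The reader may take "definable" to mean "semialgebraic." Definability is not required of $F$ or of $f$.

Condition (Q) follows from the basic constraint qualification of [1]:
$$y\in N_{\operatorname{dom}g}(F(x)),\quad \nabla F(x)^*y=0\quad\Longrightarrow\quad y=0.\tag{1.2}$$
Indeed, multipliers then exist at nearby points [6, Theorem 10.6], and an unbounded sequence of them would violate (1.2) after normalization.

It also follows from the assumptions used in [7]–[9], namely that $g$ is Lipschitz relative to its domain near $F(x)$ and that, for some constant $k$,
$$\operatorname{dist}(x',\operatorname{dom}f)\le k\operatorname{dist}(F(x'),\operatorname{dom}g)\quad\text{for } x' \text{ near } x.\tag{1.3}$$
To check this, let $v'$ be a regular subgradient at $x'$, with $(x',v')$ near $(x,v)$, and let $0<\varepsilon\le1$. Given $(x'',z)$ near $(x',F(x'))$ with $z\in\operatorname{dom}g$, some point of $\operatorname{dom}f$ lies within $(k+1)|z-F(x'')|$ of $x''$. The subgradient inequality at that point shows that $(x',F(x'))$ locally minimizes
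$$g(z)-\langle v',x''\rangle+\varepsilon|x''-x'|+\kappa|z-F(x'')|,$$
with $\kappa$ independent of $x',v',\varepsilon$. Fermat's rule gives $y\in\partial g(F(x'))$ with $|y|\le\kappa$ and $|\nabla F(x')^*y-v'|\le\varepsilon$. Passing to limits gives (Q).

The following cases are therefore covered, the first two being basic models of [1].

**Example 1.** *If $f=\max\{f_1,\dots,f_m\}$ with each $f_i$ of class $\mathcal C^2$, then (A) and (Q) hold at every point of $\operatorname{gph}\partial f$.*

Here $F=(f_1,\dots,f_m)$ and $g$ is the largest coordinate, so (1.2) is automatic.

**Example 2.** *Let $f=\delta_C$, where $C$ is given by $\mathcal C^2$ constraints $f_i\le0$ for $i\le l$ and $f_i=0$ for $l<i\le m$. Then (A) and (Q) hold wherever the Mangasarian–Fromovitz condition, or merely the error bound (1.3), is satisfied.*

In this case $g$ is the indicator of $\mathbb R^l_-\times\{0\}$.

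**Example 3.** *Let $f=f_0+\delta_K\circ F_1$, where $f_0$ and $F_1$ are $\mathcal C^2$ and $K$ is a product of semidefinite, second-order, copositive or exponential cones. Then (A) and (Q) hold wherever (1.2) or (1.3) is satisfied.*

Take $F=(f_0,F_1)$ and $g(z_0,z)=z_0+\delta_K(z)$.

For polyhedral $g$ under (1.2), Poliquin and Rockafellar [1, Theorem 1] give the proto-derivative explicitly. Mohammadi, Mordukhovich and Sarabi [7]–[9] have replaced (1.2) by (1.3), and polyhedrality by conditions of parabolic regularity. In all of this work the graphs converge as sets. We prove the stronger conclusion (1.1) under (A) and (Q). To our knowledge it is new already in Examples 1 and 2. Section 3 discusses the literature further and shows that natural strengthenings of the theorem are false.

We use the second subderivative
$$d^2f(x|v)(\xi)=\liminf_{t\searrow0,\ \xi'\to\xi}\frac{f(x+t\xi')-f(x)-t\langle v,\xi'\rangle}{\frac12t^2}.$$
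When these quotients epi-converge to a proper function, $f$ is *twice epi-differentiable* at $x$ for $v$, and the limit is written $f''_{x,v}$. By Attouch's theorem [6, Theorem 12.35], if proper lower semicontinuous convex functions epi-converge to a proper function, their subgradient mappings converge graphically. Their proximal mappings then converge locally uniformly.

We also use the following standard facts about definability [10].

- Sets and functions described by first-order formulas in definable data are definable. This covers limits and derivatives.
- Definable functions admit $\mathcal C^1$ cell decompositions. In one variable they are piecewise $\mathcal C^1$ and piecewise monotone, so they have one-sided limits in $[-\infty,\infty]$.
- A definable family of nonempty sets has a definable selection.
- A definable subset of $\mathbb R^n$ with positive measure contains a ball.

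## 2. Convergence Theorem and Specialized Formulas

Write $A=\nabla F(x)$ and $H_y=\nabla^2(y\cdot F)(x)$, where $y\cdot F=\langle y,F\rangle$. For $t>0$ and $(\xi,q)\in\mathbb R^n\times\mathbb R^m$ put
$$G_t(\xi,q)=\frac{g\big(F(x)+tA\xi+t^2q\big)-g(F(x))-t\langle v,\xi\rangle}{t^2},\tag{2.1}$$
$$\Phi_t(\xi)=\Big(\xi,\ \frac{F(x+t\xi)-F(x)-tA\xi}{t^2}\Big),\qquad \Phi_0(\xi)=\Big(\xi,\ \tfrac12\nabla^2F(x)(\xi,\xi)\Big).$$
Then $2G_t\circ\Phi_t$ is the second-order difference quotient of $f$, and $\Phi_t\to\Phi_0$ in $\mathcal C^2$ on bounded sets.

Call $\lambda>0$ a *Lipschitz parameter* if $(I+\lambda\partial f)^{-1}$ has a single-valued Lipschitz localization $P$ around $u=x+\lambda v$ for $x$. When $f$ is convex, every $\lambda>0$ qualifies and $P$ is the proximal mapping. Set
$$P_t(w)=\frac{P(u+tw)-P(u)}t,\qquad P_0=\big(I+\lambda(\partial f)'_{x,v}\big)^{-1}.$$

**Theorem 1.** *Let $f=g\circ F$ and $v\in\partial f(x)$ satisfy (A) and (Q).*

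(a) *The functions $G_t$ epi-converge as $t\searrow0$ to a proper convex function $G$. At $x$ for $v$, the function $f$ is twice epi-differentiable and $\partial f$ is proto-differentiable, with*
$$f''_{x,v}(\xi)=2G(\Phi_0(\xi)),\qquad(\partial f)'_{x,v}(\xi)=\big\{\beta+H_y\xi\ \big|\ (\beta,y)\in\partial G(\Phi_0(\xi))\big\}.\tag{2.2}$$

(b) *The mapping $\partial f$ is varifold proto-differentiable at $x$ for $v$.*

(c) *Every sufficiently small $\lambda>0$ is a Lipschitz parameter. For every Lipschitz parameter, $P_t\to P_0$ locally uniformly and*
$$\lim_{t\searrow0}\int_{|w|\le1}\big|\nabla P(u+tw)-\nabla P_0(w)\big|^p\,dw=0\qquad(1\le p<\infty).\tag{2.3}$$

(d) *Suppose also that $g$ is semialgebraic and $\nabla^2F$ is Hölder continuous near $x$. Then for each sufficiently small $\lambda$ and each $p$, the integral in (2.3) is $O(t^\gamma)$ for some $\gamma>0$.*

Weak convergence of the Jacobians follows from (a). To make it strong, we show that their pointwise cluster values all lie on one side of $\nabla P_0$, so that oscillations cannot average out. Two lemmas supply the one-sided estimate.

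**Lemma 1.** *Let $R_t:\mathbb R^N\to\mathbb R^N$, $0<t<1$, be a definable family of 1-Lipschitz mappings converging pointwise to $R_0$. Let $c(\cdot)$ be a definable curve in $\mathbb R^N$. Then for all but finitely many $\tau$,*
$$\lim_{t\searrow0,\ b\to c(\tau),\ \sigma\searrow0}\frac{R_t(b+\sigma\dot c(\tau))-R_t(b)}{\sigma}=(R_0\circ c)'(\tau).\tag{2.4}$$

**Proof.** We first show that if $\theta(\tau,t)$ is definable and tends to a finite limit $\theta_0(\tau)$ as $t\searrow0$, then
$$\partial_\tau\theta(\tau,t)\to\theta_0'(\tau)\quad\text{for all but finitely many }\tau.\tag{2.5}$$
We may take $\theta$ scalar. After removal of finitely many $\tau$, the function $\theta_0$ is $\mathcal C^1$, and $\theta$ is $\mathcal C^1$ on a region $0<t<t_0(\tau)$ with $t_0$ continuous. The limit of $\partial_\tau\theta(\tau,t)$ exists in $[-\infty,\infty]$ and is definable in $\tau$.

If (2.5) fails then, up to a change of sign, this limit exceeds $\theta_0'+\varepsilon$ on an interval, for some $\varepsilon>0$. There we have $\partial_\tau\theta>\theta_0'+\varepsilon$ for $0<t<t_1(\tau)$, with $t_1$ positive and definable. On some compact subinterval $t_1$ is continuous, hence bounded away from zero. Integrating over that subinterval and letting $t\searrow0$ gives a contradiction.

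Now let $r_t$ be a component of $R_t$ or of $-R_t$. Let $\ell(\tau)$ be the upper limit of $\langle\nabla r_t(b),\dot c(\tau)\rangle$ as $t\searrow0$ and $b\to c(\tau)$ through points where $r_t$ is differentiable. By Rademacher's theorem, Fubini's theorem and continuity, $\ell(\tau)$ bounds the upper limit of the corresponding quotients in (2.4). It therefore suffices to prove $\ell\le(r_0\circ c)'$ outside a finite set.

Otherwise $\ell>(r_0\circ c)'+\varepsilon$ on an interval, for some $\varepsilon>0$. For $\tau$ in that interval, let $E(\tau,t)$ be the set of differentiability points $b$ of $r_t$ with
$$\langle\nabla r_t(b),\dot c(\tau)\rangle>(r_0\circ c)'(\tau)+\varepsilon.$$
The distance from $c(\tau)$ to $E(\tau,t)$ has lower limit zero as $t\searrow0$. Being definable, it has limit zero. Hence there is a definable choice $b(\tau,t)\to c(\tau)$ that lies in $E(\tau,t)$ for all small $t$, depending on $\tau$. Moreover $r_t(b(\tau,t))\to r_0(c(\tau))$.

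Applying (2.5) to both families, we find $\tau$ with
$$\partial_\tau b(\tau,t)\to\dot c(\tau),\qquad\big\langle\nabla r_t(b(\tau,t)),\partial_\tau b(\tau,t)\big\rangle\to(r_0\circ c)'(\tau).$$
Since $|\nabla r_t|\le1$, this contradicts the definition of $E(\tau,t)$. □

**Lemma 2.** *Let $K_t$, $0<t<1$, be a definable family of proper lower semicontinuous convex functions epi-converging to a proper function $K_0$. Let $(z(\tau),\pi(\tau))$ be a definable curve in $\operatorname{gph}\partial K_0$. For all but finitely many $\tau$, its velocity $(\zeta,\mu)$ exists and has the following property. Whenever*
$$t_\nu\searrow0,\qquad\pi_\nu\in\partial K_{t_\nu}(z_\nu),\qquad(z_\nu,\pi_\nu)\to(z(\tau),\pi(\tau)),\qquad\omega_\nu\to\omega,$$
*one has*
$$\liminf_{\nu\to\infty}d^2K_{t_\nu}(z_\nu|\pi_\nu)(\omega_\nu)\ge\langle\mu,2\omega-\zeta\rangle.\tag{2.6}$$

**Proof.** Apply Lemma 1 to $R_t=(I+\partial K_t)^{-1}$ and $c=z+\pi$, noting that $R_0\circ c=z$. Fix a nonexceptional $\tau$ and $\varepsilon\in(0,1)$. Define Lipschitz curves in $\operatorname{gph}\partial K_{t_\nu}$, starting at $(z_\nu,\pi_\nu)$, by
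$$z_\nu(\sigma)=R_{t_\nu}\big(z_\nu+\pi_\nu+\sigma(\zeta+\mu)\big),\qquad\pi_\nu(\sigma)=z_\nu+\pi_\nu+\sigma(\zeta+\mu)-z_\nu(\sigma).$$
By (2.4), for large $\nu$ and almost every small $\sigma>0$, we have $|\dot z_\nu(\sigma)-\zeta|\le\varepsilon$ and $|\dot\pi_\nu(\sigma)-\mu|\le\varepsilon$.

Put $k_\nu(z')=K_{t_\nu}(z')-K_{t_\nu}(z_\nu)-\langle\pi_\nu,z'-z_\nu\rangle$. The subgradient inequalities between points of the curve show that $k_\nu(z_\nu(\sigma))$ is Lipschitz for small $\sigma$, with derivative $\langle\pi_\nu(\sigma)-\pi_\nu,\dot z_\nu(\sigma)\rangle$ almost everywhere. For $|\omega'|\le|\omega|+1$ and small $\sigma$, it follows that
$$\begin{aligned}k_\nu(z_\nu+\sigma\omega')&\ge k_\nu(z_\nu(\sigma))+\big\langle\pi_\nu(\sigma)-\pi_\nu,\ z_\nu+\sigma\omega'-z_\nu(\sigma)\big\rangle\\&\ge\sigma^2\Big[\tfrac12\langle\mu,\zeta\rangle+\langle\mu,\omega'-\zeta\rangle-C\varepsilon\Big],\end{aligned}$$
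where $C$ depends only on $\mu,\zeta,\omega$. Divide by $\frac12\sigma^2$ and take the lower limit as $\sigma\searrow0$ and $\omega'\to\omega_\nu$. Then let $\nu\to\infty$ and $\varepsilon\searrow0$. □

**Proof of Theorem 1.**

*Step 1: Reduction to a Lipschitz outer function.* The assertions are local. We may therefore alter $F$ away from $x$ so that $\nabla^2(y\cdot F)$ has operator norm at most $L|y|$ on all of $\mathbb R^n$.

Fix any $\lambda>0$ with $r:=\lambda\kappa L<1$. Multiplying $g$, $v$ and $\kappa$ by $\lambda$ leaves $P$ and the validity of (a) unchanged. Through Step 6 we thus assume
$$\lambda=1,\qquad r=\kappa L<1,\qquad M:=1/(1-r).$$

Let $\bar y$ be a multiplier for $(x,v)$ given by (Q), and define
$$\hat g(z)=\inf_{z'}\big\{g(z')+\kappa|z-z'|\big\},\qquad\hat f=\hat g\circ F.$$
Since $g$ has an affine minorant with slope $\bar y$, the function $\hat g\le g$ is finite. It is also convex, definable and $\kappa$-Lipschitz. If $y\in\partial g(z)$ and $|y|\le\kappa$, then $\hat g(z)=g(z)$ and $y\in\partial\hat g(z)$.

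The function $\hat f$ is a supremum of functions $y\cdot F+\text{const}$ with $|y|\le\kappa$. Hence $\hat f+\frac r2|\cdot|^2$ is convex, and $(I+\partial\hat f)^{-1}$ is everywhere single-valued and $M$-Lipschitz.

By (Q), every $(x',v')\in\operatorname{gph}\partial f$ near $(x,v)$ belongs to $\operatorname{gph}\partial\hat f$ and satisfies $f(x')=\hat f(x')$. For the reverse inclusion, observe that
$$f\ge\hat f\ge f(x)+\langle v,\cdot-x\rangle-\tfrac r2|\cdot-x|^2.$$
Thus $f+\frac12|\cdot-u'|^2$ has a minimizer $x'$, and comparison with $x$ gives $|x'-x|\le2M|u'-u|$. For $u'$ near $u$, the pair $(x',u'-x')$ lies in $\operatorname{gph}\partial f$ near $(x,v)$. It must then be the unique point of $\operatorname{gph}\partial\hat f$ whose two components sum to $u'$.

The two graphs therefore agree near $(x,v)$, and we may take $P=(I+\partial\hat f)^{-1}$.

*Step 2: Proof of (a).* Define $\hat G_t$ by (2.1) with $\hat g$ in place of $g$. Both families are definable, because $F$ enters only through the constants $F(x)$ and $A$. The functions are convex, vanish at the origin, and satisfy
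$$G_t(\xi,q)\ge\hat G_t(\xi,q)\ge\langle\bar y,q\rangle.$$
The distance from a fixed point to either epigraph is a bounded definable function of $t$, so it converges. Consequently $G_t$ and $\hat G_t$ epi-converge to proper, convex, definable functions $G\ge\hat G$.

Put $\varphi_t=\hat G_t\circ\Phi_t$ and $\varphi_0=\hat G\circ\Phi_0$. Then $\varphi_t$ epi-converges to $\varphi_0$. The lower inequality is immediate. For the upper one, take a recovery sequence $(\xi_t,q_t)\to\Phi_0(\xi)$ for $\hat G$ and replace it by $\Phi_t(\xi_t)$. The change in value tends to zero because $\hat G_t$ is $\kappa$-Lipschitz in $q$.

Attouch's theorem applies to the convex functions $\varphi_t+\frac r2|\cdot|^2$. On any bounded set, $\Gamma_t$ agrees with $\operatorname{gph}\partial\varphi_t$ for small $t$. Hence $\partial f$ is proto-differentiable with proto-derivative $\partial\varphi_0$. The mappings $P_t=(I+\partial\varphi_t)^{-1}$ are $M$-Lipschitz and vanish at $0$. They converge locally uniformly to $P_0$, which is definable.

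Next we show that $G_t\circ\Phi_t\ge\varphi_t$ also epi-converges to $\varphi_0$. Only the upper inequality needs proof. Since $P_t(w)$ minimizes $\varphi_t+\frac12|\cdot-w|^2$, we have $\varphi_t(P_t(w))\to\varphi_0(P_0(w))$. By Step 1, $G_t\circ\Phi_t$ equals $\varphi_t$ at $P_t(w)$ for small $t$. This proves the upper inequality on $\operatorname{dom}\partial\varphi_0$, which contains the relative interior of $\operatorname{dom}\varphi_0$. It extends to all of $\operatorname{dom}\varphi_0$, because upper epi-limits are lower semicontinuous and $\varphi_0$ is continuous on segments in its domain.

Thus $f''_{x,v}=2\varphi_0$. Evaluating along recovery sequences also gives
$$\varphi_0\ge G\circ\Phi_0\ge\hat G\circ\Phi_0=\varphi_0,$$
which is the first formula in (2.2).

Note that $\nabla\Phi_0(\xi)^*(\beta,y)=\beta+H_y\xi$. If $(\beta,y)\in\partial G(\Phi_0(\xi))$, this vector is the gradient of a smooth minorant of $\varphi_0$ touching at $\xi$. So it lies in $\partial\varphi_0(\xi)$.

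Conversely, any $(\xi,\eta)\in\operatorname{gph}\partial\varphi_0$ is a limit of points $(\xi_t,\eta_t)\in\operatorname{gph}\partial\varphi_t$. The chain rule for the finite convex function $\hat G_t$ gives
$$\eta_t=\nabla\Phi_t(\xi_t)^*\pi_t,\qquad\pi_t=(\beta_t,y_t)\in\partial\hat G_t(\Phi_t(\xi_t)).\tag{2.7}$$
Here $|y_t|\le\kappa$, and the first equation then bounds $\beta_t$. A cluster point $(\beta,y)$ satisfies $\eta=\beta+H_y\xi$ and belongs to $\partial\hat G(\Phi_0(\xi))$. It belongs to $\partial G(\Phi_0(\xi))$ too, since $\hat G\le G$ with equality at $\Phi_0(\xi)$. This proves (a).

*Step 3: An inequality for the Jacobians of $P_t$.* Fix a unit vector $h$. Let $t>0$, let $P_t$ be differentiable at $w$, and put
$$\xi=P_t(w),\qquad\eta=w-\xi,\qquad a=\nabla P_t(w)h.$$
Choose $\pi=(\beta,y)$ for $(\xi,\eta)$ as in (2.7), and set
$$z=\Phi_t(\xi),\qquad B=\nabla\Phi_t(\xi),\qquad H=\nabla^2(y\cdot F)(x+t\xi).$$
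We claim that
$$d^2\hat G_t(z|\pi)(Ba)\le\langle h-a,a\rangle-\langle a,Ha\rangle.\tag{2.8}$$

Write $P_t(w+\sigma h)=\xi+\sigma a_\sigma$, so that $a_\sigma\to a$. The Moreau envelope $e=\varphi_t\circ P_t+\frac12|\cdot-P_t(\cdot)|^2$ has gradient $I-P_t$. Therefore
$$e(w+\sigma h)=e(w)+\sigma\langle\eta,h\rangle+\tfrac12\sigma^2\langle h-a,h\rangle+o(\sigma^2).$$
Subtracting $\frac12|\eta+\sigma(h-a_\sigma)|^2$ gives
$$\varphi_t(\xi+\sigma a_\sigma)-\varphi_t(\xi)=\sigma\langle\eta,a_\sigma\rangle+\tfrac12\sigma^2\langle h-a,a\rangle+o(\sigma^2).$$
On the other hand, $\Phi_t(\xi+\sigma a_\sigma)=z+\sigma\omega_\sigma$ with $\omega_\sigma\to Ba$. Since $B^*\pi=\eta$, Taylor's formula gives
$$\sigma\langle\pi,\omega_\sigma\rangle=\sigma\langle\eta,a_\sigma\rangle+\tfrac12\sigma^2\langle a,Ha\rangle+o(\sigma^2).$$
The difference of the last two equations yields (2.8).

*Step 4: The one-sided estimate.* The mapping $P_t$ need not be definable. However, (2.8) is a definable condition on $(t,z,\pi,B,H,a)$, and we now work with that condition alone.

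For $|w|\le1$ with $P_0$ differentiable at $w$, put
$$\xi_0=P_0(w),\qquad z_0=\Phi_0(\xi_0),\qquad B_0=\nabla\Phi_0(\xi_0),\qquad b=\nabla P_0(w)h.$$
Let $0<\rho<1$. Call a pair $(\pi,a)$, with $\pi=(\beta,y)$ and $|a|\le M$, *$\rho$-admissible at $w$* if there are $t\in(0,\rho]$, a point $z$ and matrices $B,H$ such that $\pi\in\partial\hat G_t(z)$, inequality (2.8) holds, and
$$|z-z_0|+|B-B_0|+|H-H_y|+|B_0^*\pi-(w-\xi_0)|\le\rho.$$
Admissible pairs are uniformly bounded, since $|y|\le\kappa$ and $B_0^*\pi=\beta+H_y\xi_0$. Define
$$D_w(a)=(1-r)|a-b|^2+\langle h,a-b\rangle,$$
$$\Psi(w,\rho)=\sup\Big(\{0\}\cup\big\{D_w(a)\ \big|\ (\pi,a)\text{ is $\rho$-admissible at }w\big\}\Big).$$
Set $\Psi=0$ where $P_0$ is not differentiable. Then $\Psi$ is bounded, definable and nondecreasing in $\rho$. We claim that
$$\lim_{\rho\searrow0}\Psi(w,\rho)=0\quad\text{for almost every }w.\tag{2.9}$$

Consider the definable set of triples $(w,\pi,a)$ such that $D_w(a)>0$ and $(\pi,a)$ is a limit of $\rho_\nu$-admissible pairs at $w$ with $\rho_\nu\searrow0$. If (2.9) fails, the projection of this set to the $w$-space has positive measure. It then contains a segment $w(\tau)=w_*+\tau h$.

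Select $(\pi(\tau),a(\tau))$ definably along the segment. The definition of admissibility and the graphical convergence of $\partial\hat G_t$ give
$$\pi(\tau)\in\partial\hat G(z_0(\tau)),\qquad\nabla\Phi_0(\xi_0(\tau))^*\pi(\tau)=w(\tau)-\xi_0(\tau).$$
Choose $\tau$ at which Lemma 2 applies to $\hat G_t$ and the curve $(z_0(\tau),\pi(\tau))$. By differentiation, its velocity $(\zeta,\mu)$ satisfies
$$\zeta=B_0b,\qquad H_yb+B_0^*\mu=h-b.$$
Now pass to the limit in (2.8) along the admissible pairs converging to $(\pi(\tau),a(\tau))$. By (2.6) with $\omega=B_0a$,
$$\langle h-a,a\rangle-\langle a,H_ya\rangle\ \ge\ \langle\mu,B_0(2a-b)\rangle=\langle h-b-H_yb,\ 2a-b\rangle.$$
With $\delta=a-b$, this rearranges to
$$-\langle h,\delta\rangle\ge|\delta|^2+\langle\delta,H_y\delta\rangle\ge(1-r)|\delta|^2.$$
That contradicts $D_w(a)>0$ and proves (2.9).

*Step 5: Proof of (c) for the parameter fixed in Step 1.* By dominated convergence,
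$$\Omega(\rho):=\int_{|w|\le1}\Psi(w,\rho)\,dw\to0\quad\text{as }\rho\searrow0.$$
By Step 2 and the continuity of $\nabla^2F$, we also have
$$\varepsilon(t):=t+\sup_{|w|\le1}|P_t(w)-P_0(w)|+\sup_{|\xi|\le M}|\nabla^2F(x+t\xi)-\nabla^2F(x)|\to0.$$
The mappings $\Phi_t$ and $\Phi_0$ agree to first order at $0$, so their $\mathcal C^2$ distance on $|\xi|\le M$ is $O(\varepsilon(t))$. Hence there is a constant $C$ such that, for small $t$ and almost every $w$ in the unit ball, the pair $(\pi,a)$ of Step 3 is $C\varepsilon(t)$-admissible at $w$. Therefore
$$(1-r)\big|(\nabla P_t-\nabla P_0)h\big|^2\le\Psi(\cdot,C\varepsilon(t))-\big\langle h,(\nabla P_t-\nabla P_0)h\big\rangle\quad\text{a.e.}$$
The last inner product is the derivative of $\langle h,P_t-P_0\rangle$ in the direction $h$. By the divergence theorem, its integral over the ball is $O(\varepsilon(t))$. Thus
$$(1-r)\int_{|w|\le1}\big|(\nabla P_t-\nabla P_0)h\big|^2\,dw\le\Omega(C\varepsilon(t))+O(\varepsilon(t)).\tag{2.10}$$
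Letting $h$ run through an orthonormal basis proves (2.3) for $p=2$. The other exponents follow because the Jacobians are uniformly bounded.

*Step 6: Proof of (d).* By (2.10), it suffices to bound $\Omega$ and $\varepsilon$ by positive powers of their arguments.

The number $\Omega(\rho)$ is the volume of $\{(w,s)\mid |w|\le1,\ 0\le s\le\Psi(w,\rho)\}$, and these sets now form a bounded semialgebraic family. By the theorem of Comte, Lion and Rolin [11], such a volume is a polynomial in globally subanalytic functions of the parameter and their logarithms. Near $0$ we can therefore write $\Omega(\rho)$ as a finite sum $\sum_{j\ge0}S_j(\rho)(\log\rho)^j$ with convergent Puiseux series $S_j$. Unless it vanishes identically, this sum is asymptotic to $c\rho^s(\log\rho)^j$ with $c\ne0$ and $j\ge0$. Since it tends to zero, $s>0$.

If $\alpha$ is a Hölder exponent of $\nabla^2F$, the last term of $\varepsilon(t)$ is $O(t^\alpha)$. For the middle term, let
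$$\tilde P_t=\big(I+\partial(\hat G_t\circ\Phi_0)\big)^{-1}.$$
This is the mapping $P_t$ associated with $\hat g$ and the second-order Taylor polynomial of $F$. By Step 2, $\sup_{|w|\le1}|\tilde P_t-P_0|$ tends to zero. It is semialgebraic in $t$, so it is bounded by a positive power of $t$.

Finally, for $|w|\le1$ the points $P_t(w)$ and $\tilde P_t(w)$ lie in the ball $|\xi|\le M$. They minimize two $(1-r)$-strongly convex functions that differ by $O(t^\alpha)$ on that ball. Hence $|P_t(w)-\tilde P_t(w)|=O(t^{\alpha/2})$ uniformly in $w$. This proves (d).

*Step 7: Proof of (b) and the rest of (c).* Return to the original scaling, and let $\lambda$ be any Lipschitz parameter. The mappings $P_t$ have a common Lipschitz constant, so (a) gives $P_t\to P_0$ locally uniformly. Hence $\nabla P_t\to\nabla P_0$ weakly in $L^2$ on bounded sets. We show that (2.3) for this $\lambda$ is equivalent to (1.1). Together with Step 5, that completes the proof.

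Let $\mathcal J$ be a compact set of matrices containing all the Jacobians in question. For $J\in\mathcal J$, the linear mapping $h\mapsto(Jh,(h-Jh)/\lambda)$ is injective. Denote its range by $T(J)$ and its $n$-dimensional area factor by $\vartheta(J)>0$. Both are continuous in $J$, and $T$ is one-to-one. With $\Theta_t(w)=(P_t(w),(w-P_t(w))/\lambda)$, the area formula gives, for $t=0$ and all small $t>0$,
$$\int_{\Gamma_t}\psi(s,T_s\Gamma_t)\,d\mathcal H^n(s)=\int\psi\big(\Theta_t(w),T(\nabla P_t(w))\big)\,\vartheta(\nabla P_t(w))\,dw.\tag{2.11}$$
The integrands on the right are uniformly bounded and supported in a fixed ball.

If (2.3) holds, it holds on every ball by scaling. The integrands in (2.11) then converge in measure, and (1.1) follows.

Conversely, assume (1.1). Take a continuous $\chi\ge0$ with compact support, equal to $1$ on the unit ball. By Tietze's theorem there is a test function with
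$$\psi\big((\xi,\eta),T(J)\big)=\chi(\xi+\lambda\eta)\,|J|^2/\vartheta(J)$$
for $J\in\mathcal J$ and for $(\xi,\eta)$ in a ball containing all the sets $\Theta_t(\operatorname{supp}\chi)$, and with $\psi=0$ wherever $\chi(\xi+\lambda\eta)=0$. Here $|J|$ is the Frobenius norm. Then (2.11) gives $\int\chi|\nabla P_t|^2\to\int\chi|\nabla P_0|^2$. Weak convergence and convergence of norms yield (2.3). □

**Corollary 1.** *Assume (A) and (Q), and let $\lambda$ be a Lipschitz parameter.*

(a) *The graph of $\partial f$ has an area density at $(x,v)$. With $\mathbb B$ the unit ball of $\mathbb R^{2n}$,*
$$\lim_{t\searrow0}t^{-n}\,\mathcal H^n\big(\operatorname{gph}\partial f\cap((x,v)+t\mathbb B)\big)=\mathcal H^n(\Gamma_0\cap\mathbb B).$$

(b) *There is a set $E$ of Lebesgue density zero at the origin such that, as $w\to0$ outside $E$,*
$$\nabla P(u+w)-\nabla P_0(w)\to0,\qquad P(u+w)-P(u)-\nabla P(u+w)w=o(|w|).\tag{2.12}$$

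**Proof.** The set $\Gamma_0$ is a cone of locally finite measure, so it meets the unit sphere in an $\mathcal H^n$-null set. Thus (a) follows from (1.1).

Since $\nabla P_0$ is homogeneous of degree zero, (2.3) says that the mean of $s(w)=|\nabla P(u+w)-\nabla P_0(w)|$ over $|w|\le2^{-k}$ is at most $\epsilon_k^2$, for some positive sequence $\epsilon_k\searrow0$. Let $E$ consist of the points where $s$ is undefined and the points with $2^{-k-1}<|w|\le2^{-k}$ and $s(w)>\epsilon_k$. Chebyshev's inequality shows that $E$ has density zero, and the first relation in (2.12) holds outside $E$. The second follows from $\nabla P_0(w)w=P_0(w)$ and $P(u+w)-P(u)=P_0(w)+o(|w|)$. □

The second relation in (2.12) is the estimate that defines semismoothness, here obtained outside a set of density zero. For instance, suppose the matrices $I-\nabla P$ have uniformly bounded inverses near $u$. Then one Newton step for the equation $u'-P(u')=\lambda v$, taken from $u+w$ with $w\notin E$, lands within $o(|w|)$ of the solution $u$.

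In the polyhedral setting of [1], the limit in (2.3) can be written out. Put
$$Y=\{y\in\partial g(F(x))\mid A^*y=v\},\qquad\Xi=\{\xi\mid\langle A^*y-v,\xi\rangle\le0\ \text{ for all }y\in\partial g(F(x))\}.$$
Let $Y_{\max}(\xi)$ be the set of maximizers of $\langle\xi,H_y\xi\rangle$ over $y\in Y$.

**Theorem 2.** *Suppose that $g$ is polyhedral, $F$ is $\mathcal C^2$, and (Q) holds. Then the formulas of Poliquin and Rockafellar,*
$$f''_{x,v}(\xi)=\sup_{y\in Y}\langle\xi,H_y\xi\rangle+\delta_\Xi(\xi),\qquad(\partial f)'_{x,v}(\xi)=\{H_y\xi\mid y\in Y_{\max}(\xi)\}+N_\Xi(\xi),\tag{2.13}$$
*are valid, and the graphs converge in the sense of (1.1).*

*For each Lipschitz parameter $\lambda$ and almost every $w$, the limit in (2.3) is*
$$\nabla P_0(w)=Z\big[Z^*(I+\lambda H_y)Z\big]^{-1}Z^*.\tag{2.14}$$
*Here $\xi=P_0(w)$, and $y$ is any element of $Y_{\max}(\xi)$ with $(w-\xi)/\lambda-H_y\xi\in N_\Xi(\xi)$. The columns of $Z$ form a basis of*
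$$U(\xi)=\big\{a\ \big|\ a\perp N_\Xi(\xi),\ \ \langle(H_{y'}-H_{y''})\xi,a\rangle=0\ \text{ for all }y',y''\in Y_{\max}(\xi)\big\},\tag{2.15}$$
*and (2.14) is read as $0$ when $U(\xi)=\{0\}$.*

**Proof.** Let $S=\partial g(F(x))$. Near the origin, $g(F(x)+\cdot)-g(F(x))$ is the support function of $S$. On any bounded set and for small $t$, the function $G_t$ is therefore the support function of
$$S_t=\big\{\big((A^*y-v)/t,\ y\big)\ \big|\ y\in S\big\}.$$
The outer limit of $S_t$ is contained in $T_{A^*S}(v)\times Y$. The reverse inclusion for the inner limit follows by using the points $y+ts(y'-y)$ with $y\in Y$, $y'\in S$ and $s\ge0$.

Convergence of nonempty closed convex sets implies epi-convergence of their support functions [6, Corollary 11.35]. Hence
$$G(\xi,q)=\delta_\Xi(\xi)+\sup_{y\in Y}\langle y,q\rangle,$$
and Theorem 1 gives (2.13) and (1.1).

We claim that for almost every $w$, every permitted $y$ and every $h$, the vector $b=\nabla P_0(w)h$ satisfies
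$$b\in U(\xi),\qquad(I+\lambda H_y)b-h\in U(\xi)^\perp.\tag{2.16}$$
All the objects involved are semialgebraic, and $\partial G$ takes only finitely many values. If the claim fails, there is thus an open ball on which $P_0$ is $\mathcal C^1$, an offending $y(w)$ can be chosen $\mathcal C^1$, and
$$\partial G(\Phi_0(\xi))=N_\Xi(\xi)\times Y_{\max}(\xi)$$
is a fixed polyhedron $\Sigma$. Let $W$ be the subspace parallel to $\Sigma$, and let $B=\nabla\Phi_0(\xi)$. Then $B^*W=U(\xi)^\perp$.

For $\pi',\pi''\in\Sigma$, the quantity $\langle\pi'-\pi'',\Phi_0(P_0(w))\rangle$ equals $G^*(\pi')-G^*(\pi'')$, so it is constant on the ball. Differentiation gives $Bb\perp W$, that is, $b\in U(\xi)$.

The vector $\pi(w)=((w-\xi)/\lambda-H_y\xi,\ y)$ stays in $\Sigma$, so its derivative $\mu$ in the direction $h$ lies in $W$. Differentiating $w-\xi=\lambda B^*\pi(w)$ gives $h-b=\lambda H_yb+\lambda B^*\mu$. Thus (2.16) holds on the ball, a contradiction.

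Since (2.16) holds for every $h$, the square matrix $Z^*(I+\lambda H_y)Z$ is surjective, hence invertible. Formula (2.14) follows. □

In Example 1, the condition $a\perp N_\Xi(\xi)$ means $\langle\nabla f_i(x)-v,a\rangle=0$ for each active index $i$ with $\langle\nabla f_i(x)-v,\xi\rangle=0$. In Example 2, it means $\langle\nabla f_i(x),a\rangle=0$ for each active constraint with $\langle\nabla f_i(x),\xi\rangle=0$. The remaining equations in (2.15) appear only when multipliers are not unique.

## 3. Comparison with Other Work

Formulas (2.13) are those of [1, Theorem 1], which rests on Poliquin's proto-differentiability theorem [12]. The theory for piecewise linear-quadratic $g$ under (1.3) is in [7]. The extensions in [8] and [9] reach convex $g$ that are parabolically regular, parabolically epi-differentiable and Lipschitz relative to their domains. They give the chain rule
$$f''_{x,v}(\xi)=\max_{y\in Y}\big\{\langle\xi,H_y\xi\rangle+d^2g(F(x)|y)(A\xi)\big\}.\tag{3.1}$$

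That class and the class in (A) are not nested, and (3.1) can fail under (A) and (Q). Take
$$g(z)=\operatorname{dist}(z,C)^{4/3},\qquad C=\{z\in\mathbb R^2\mid z_2\ge|z_1|^{3/2}\},\qquad F(s)=(s,0).$$
Then $f(s)=s^2+o(s^2)$, whereas the right side of (3.1) vanishes at $x=v=0$. This is the reason for using $G$ in (2.2).

The main contribution of Theorem 1 lies in parts (b)–(d). The closest earlier results describe $P$ by finitely many smooth pieces. Pang and Ralph [13] prove that the projection onto a smooth convex constraint system is piecewise $\mathcal C^1$ under a constant rank condition. When $f$ itself is definable, so is $P$, and it is semismooth by the theorem of Bolte, Daniilidis and Lewis [14]. Ouyang and Milzarek [15, Proposition 3.3] obtain twice epi-differentiability and proto-differentiability for definable prox-regular functions.

In those settings (2.3) is easy to derive, for instance from (2.5) in the definable case. Neither description of $P$ is available under the hypotheses of [1], as the next example shows.

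**Example 4.** *In (2.3), convergence in mean cannot be replaced by convergence almost everywhere or in $L^\infty$. The set $E$ in Corollary 1 cannot in general be taken to have measure zero. This is so even for the maximum of two $\mathcal C^\infty$ functions.*

Let $f=\max\{0,\theta\}$ on $\mathbb R$, with $\theta(s)=e^{-1/s^2}\sin(1/s)$ and $\theta(0)=0$. Take $x=v=0$ and $\lambda$ small. The proto-derivative is zero, so $P_0$ is the identity.

At each $s_k=1/(k\pi)$, $k\ne0$, the function $\theta$ has a simple zero. Hence $P$ is constant on the nondegenerate interval $s_k+\lambda\partial f(s_k)$. For every $w\ne0$ there are consequently arbitrarily small $t$ with $P'(tw)=0$, although $P_0'(w)=1$. Both relations in (2.12) fail along these intervals, and $P$ is not semismooth at $0$.

**Example 5.** *Property (1.1) does not follow from proto-differentiability, or from the hypotheses of [9]. It can also fail when $g$ is linear and $F$ is twice differentiable everywhere with locally bounded second derivative.*

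Near $0$, let $f(s)=s^2+s^4\sin(1/s)$, with $f(0)=0$. Then $f''(0)=2$ and
$$f''(s)=2-\sin(1/s)+O(|s|)\qquad(s\ne0).$$
So $f$ extends from a neighborhood of $0$ to a convex function on $\mathbb R$ that is twice differentiable everywhere, with bounded second derivative. In particular, it is parabolically regular and parabolically epi-differentiable.

At $x=v=0$, the set $\Gamma_0$ is the line of slope $2$. The slope of $\Gamma_t$ over $\xi\in[1,2]$ is $2-\sin(1/(t\xi))+O(t)$, which does not tend to $2$ in measure. Thus (1.1) fails when $\psi(s,T)$ is a cutoff in $s$ times the distance between the subspaces $T$ and $\Gamma_0$. The representations $f=f\circ\mathrm{id}$ and $f=\mathrm{id}\circ f$ give the two assertions.

Our proof does not give an explicit exponent in Theorem 1(d), and there is no exponent valid for all semialgebraic $g$. For $g(z)=|z|^{2+\epsilon}$ with rational $\epsilon>0$ and $F=\mathrm{id}$, the integral in (2.3) at the origin has exact order $t^{p\epsilon}$.

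Several ingredients of the proof come from earlier work.

- The reduction to a finite outer function follows Burke and Poliquin [16].
- Quotients like (2.1), which retain the Jacobian of the inner mapping, go back in spirit to Ioffe [17] and to Penot's compound derivatives [18].
- Lemma 1 is a version for families of the projection formula of Bolte, Daniilidis, Lewis and Shiota [19]. Statements of this kind about limits of gradients in definable families are due to Schechtman [20]. We have given a direct proof of the form needed here.
- The passage from weak to strong convergence through an extremality property is a classical device; see Visintin [21].

The additional ingredient is the one-sided estimate (2.9). It involves $F$ only through its value and first two derivatives at $x$, and it allows arbitrary limiting multipliers. This is why the theorem needs neither definability of $F$ nor nondegeneracy of the constraints.
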